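# A Speed Limit for Egalitarian Gradient Descent: The Optimal Worst-Case Plateau in Tall Linear Regression Is Θ(log² κ)

Claude

*Autonomous unpublished manuscript*

## Abstract

Egalitarian gradient descent (EGD) sets every singular value of a gradient matrix to one. It was proposed as a cure for grokking plateaus, by analogy with a preconditioned method whose speed does not depend on the condition number $\kappa$ of the features. We determine how far this analogy goes. Our setting is full-batch EGD with exact SVD and no momentum or weight decay, on linear regression with at least as many outputs as inputs. Errors are measured in operator norm, and the initial test error is at most one.

For all large $\kappa$ and all $\delta\le 1/2$, we construct one problem on which *every* sequence of step sizes needs $\Omega(\log\kappa\cdot\log(\kappa/\delta))$ iterations to reach test error $\delta$, although the training data are almost fitted at initialization. The bound covers line search and schedules tuned to the problem. It is sharp: one schedule, depending only on $\kappa$, attains this order in every dimension, for almost every initialization. When $\kappa$ is unrestricted, the optimal worst-case training error after $T$ steps is $\exp(-\Theta(\sqrt T))$.

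## 1 Introduction

A model groks when it generalizes long after it has fitted its training set (Power et al., 2022). Saheb Pasand and Dohmatob (2026) trace such delays to ill-conditioning. In their linear toy model, the feature covariance $\Sigma$ has condition number of order $\kappa=1/\varepsilon$, and gradient descent from a large initialization has a plateau of order $\kappa$. Multiplying the gradient by $\Sigma^{-1}$ removes the dependence on $\kappa$. This motivates their EGD update, which replaces a gradient $USV^\top$ by $UV^\top$ and greatly shortens plateaus in experiments.

The $\kappa$-free guarantee is proved for the $\Sigma^{-1}$ update only. We ask how much of it EGD itself can recover, given the best possible step sizes.

**Contributions.** We study exact, full-batch EGD without momentum or weight decay, on a linear layer whose fan-out is at least its fan-in. Errors are measured in operator norm.

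- *A lower bound for all step sizes.* For large $\kappa$, reaching test error $\delta\le1/2$ takes $\Omega(\log\kappa\cdot\log(\kappa/\delta))$ iterations in the worst case (Theorem 1). Even test error $1/2$ therefore takes $\Omega(\log^2\kappa)$ iterations. The steps may have any size or sign, and may be chosen with full knowledge of the problem.
- *A matching, dimension-free upper bound.* A predetermined schedule achieves the same order for almost every initialization, with an absolute (but very large) constant (Theorem 2).
- *The optimal rate without conditioning.* Over all covariances of norm at most one, the best worst-case training error after $T$ steps is $\exp(-\Theta(\sqrt T))$ (Corollary 1).

## 2 Related Work

**Accelerating Grokking.** Grokfast (Lee et al., 2024) filters gradients over time, whereas EGD acts on their singular values. The EGD direction is also that of spectral descent (Carlson et al., 2015) and of Muon without momentum (Jordan et al., 2024). Tveit et al. (2025) and Wang (2026) report that Muon accelerates grokking.

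**Polar Updates on Quadratics.** Ma et al. (2026) prove $\kappa$-free rates on two problems whose dynamics decouple into scalar sequences. Theorem 1 shows that such rates do not extend to general least squares. Gonon et al. (2026) and Jawanpuria et al. (2026) prove non-convergence at a constant step size.

Shulgin et al. (2026) study our objective under exact line search. They show that one step suffices when the error is a scaled isometry. They also show that the worst-case relative decrease of the loss in one step is $\lambda_{\min}(\Sigma)/\operatorname{tr}\Sigma$. These negative results concern particular step-size rules. Du and Su (2026) allow adaptive steps in a lower bound based on row spans, but row spans impose no constraint once a gradient has full column rank. We know of no published lower bound for all schedules that grows with $\kappa$ in the full-rank regime.

**Acceleration by Step Sizes.** Chebyshev steps give gradient descent complexity of order $\sqrt\kappa$ on quadratics (Young, 1953; Agarwal et al., 2021). This order is optimal for methods that take linear combinations of gradients (Nemirovski and Yudin, 1983). Kelner et al. (2022) obtain faster rates for clustered spectra. Ma and Chen (2026) prove a lower bound for predetermined schedules on smooth convex functions.

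**Tools.** We use the symmetric dilation of a matrix, pinching, and operator monotonicity of the square root (see Bhatia, 1997). The dyadic splitting behind Theorem 2 is borrowed from the analysis of triangular truncation (Kwapień and Pełczyński, 1970).

## 3 Warm-up: How an Error Hides from EGD

**Data and Model.** The training inputs $x\in\mathbb R^p$ have second-moment matrix $\Sigma\succ0$, and the labels are $W_*x\in\mathbb R^m$, with $m\ge p$. We fit $x\mapsto Wx$ by least squares. With $E=W-W_*$, the gradient is $G=E\Sigma$.

Throughout, $\|\cdot\|$ is the operator norm and $|G|=(G^\top G)^{1/2}$. For symmetric $X$, we write $X_\pm=(|X|\pm X)/2$.

**Errors.** The *training error* is $\|E\Sigma^{1/2}\|$. As in the toy model of Saheb Pasand and Dohmatob, test inputs may emphasize weak features. The *test error* is $\|E\|$, the largest error on a unit input. A *$\kappa$-problem* is a pair $(\Sigma,E_0)$ with
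$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad \|E_0\|\le1 .$$
The *plateau length* is $k_*(\delta)=\inf\{k:\|E_k\|\le\delta\}$.

### 3.1 Exact EGD Dynamics

Write $G_k=Q_kH_k$, where $H_k=|G_k|$ and $Q_k^\top Q_k=I_p$. EGD with step sizes $\eta_k$ is
$$E_{k+1}=E_k-\eta_kQ_k. \tag{1}$$
Then $G_{k+1}=Q_k(H_k-\eta_k\Sigma)$, and hence
$$H_{k+1}=|H_k-\eta_k\Sigma|,\qquad \|E_k\|=\|H_k\Sigma^{-1}\|. \tag{2}$$

**Remark 1.** If $G_k$ has rank $p$, then $Q_k$ is unique. Otherwise we allow any valid $Q_k$, such as the $UV^\top$ returned by a thin SVD. Saheb Pasand and Dohmatob use a pseudo-inverse in that case. Our lower bounds hold under both conventions. Our upper bounds hold for every initialization under the first, and for almost every initialization under the second, by Lemma 1(c).

If $H_0$ commutes with $\Sigma$, the singular values of $E_k$ evolve by $\sigma\mapsto|\sigma-\eta_k|$. The steps $\eta_k=2^{-k-1}$ then give $\|E_k\|\le2^{-k}$ for every $\kappa$. Any obstruction must therefore come from non-commutativity.

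### 3.2 A Two-Dimensional Obstruction

Consider
$$\Sigma=\begin{pmatrix}1&0\\0&1/\kappa\end{pmatrix},\qquad E=\begin{pmatrix}g&a\\a/\kappa&g\end{pmatrix},\qquad G=\begin{pmatrix}g&a/\kappa\\a/\kappa&g/\kappa\end{pmatrix}.$$
When $|g|>|a|/\sqrt\kappa$, the gradient is symmetric and definite, so $Q=\operatorname{sign}(g)I$. The step changes $g$ and leaves $a$ untouched. We call $g$ a *guard*. One guard already defeats ordinary decaying schedules.

**Proposition 1.** *Let $\kappa\ge16$ and $1/4\ge\eta_0\ge\eta_1\ge\dots\ge0$. Some $\kappa$-problem with $m=p=2$ has $k_*(1/2)>\sqrt\kappa/8$.*

> **Insight #1.** Equal singular values do not imply equal progress. A guard of size $\kappa^{-1/2}$ can freeze a test error of order one.

### 3.3 Nesting the Guards

An entire problem $(\Sigma,K)$, with $K\succeq0$, can take the place of the entry $a$. Put
$$\Sigma'=\begin{pmatrix}\Lambda\Sigma&0\\0&\Sigma\end{pmatrix},\qquad K'=h\Sigma'+\begin{pmatrix}0&K\\K&0\end{pmatrix},\qquad\text{so that}\quad |K'-h\Sigma'|=\begin{pmatrix}K&0\\0&K\end{pmatrix}. \tag{3}$$
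A step of size $h$ removes the new guard exactly and uncovers the old problem, intact. If $K\preceq Ch\Sigma$, then $\Lambda=C^2$ suffices to make $K'\succeq0$.

> **Insight #2.** One more guard of comparable size costs only a constant factor in the condition number. A $\kappa$-problem has room for order $\log\kappa$ nested guards.

## 4 Main Results: The Optimal Plateau Length

### 4.1 A Lower Bound for Every Schedule

**Theorem 1.** *Let $\kappa\ge2^{32}$, $0<\delta\le1/2$, and*
$$T=\Big\lfloor \tfrac1{2000}\log\kappa\cdot\log(\kappa/\delta)\Big\rfloor .$$

*(A) For every sequence of real step sizes, some $\kappa$-problem with $m=p\le2\kappa^{1/12}$ has $k_*(\delta)>T$.*

*(B) There is a single $\kappa$-problem, of some finite size $m=p$, on which $k_*(\delta)>T$ for every sequence of real step sizes.*

*In both cases the training error at initialization is at most $5\kappa^{-1/8}$.*

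Part (B) covers line search, Polyak steps, rescaling by a norm of the gradient, and randomized rules, since each produces some sequence of step sizes.

The two logarithms have different origins. Nested guards of size about $R$ force the schedule to work at scale $R$ about $\log\kappa$ times. Much larger steps only flip the guards, and much smaller steps barely move them. There are order $\log(\kappa/\delta)$ admissible scales $R$, and the construction uses the one that the schedule serves least.

### 4.2 The Lower Bound Is Attained

**Theorem 2.** *There is an absolute constant $C$ with the following property. For each $\kappa\ge2$ there are positive step sizes, depending only on $\kappa$, such that (1) satisfies*
$$\|E_k\|\le\delta\qquad\text{for all even }k\ge C\log\kappa\cdot\log(\kappa/\delta)$$
*on every $\kappa$-problem, for all $m\ge p$ and all $0<\delta\le1/2$.*

The schedule uses each step size twice in a row, which never increases $\|G\|$. A bounded number of such double steps makes the gradient small on one octave of the spectrum of $\Sigma$.

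The difficulty is that the residuals of $\log\kappa$ octaves can align and add up in operator norm. We prevent this by decoupling neighbouring groups of octaves along a binary tree. Higher nodes need more accuracy, but there are exponentially fewer of them. In total, $O(\log\kappa)$ steps halve the bound on $\|G\|$, whatever the dimension.

**Corollary 1.** *Let $\rho_T$ be the infimum, over schedules, of the worst-case training error of (1) after $T\ge1$ steps. The worst case is over $m\ge p$, $0\prec\Sigma\preceq I$ and $\|E_0\|\le1$. For absolute constants $c,C>0$,*
$$e^{-24\sqrt T}\le\rho_T\le Ce^{-c\sqrt T}.$$

### 4.3 Comparison with Preconditioning and Grokfast

Gradient descent with any linear filter of past gradients, including momentum and Grokfast, has $E_k=E_0q_k(\Sigma)$. Here $q_k$ is a polynomial of degree at most $k$ with $q_k(0)=1$, so the classical Chebyshev bound applies. For $\delta=1/2$ and $m\ge p$, the comparison is as follows.

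| Method, optimally tuned | Worst-case plateau |
|---|---|
| Gradient descent with any linear filter | $\Theta(\sqrt\kappa)$ |
| EGD (Theorems 1 and 2) | $\Theta(\log^2\kappa)$ |
| Preconditioning by $\Sigma^{-1}$ | $1$ |

## 5 Concluding Remarks

On tall linear regression, EGD can shorten the worst-case plateau from a power of $\kappa$ to $\log^2\kappa$, and no choice of step sizes does better. Any further gain requires a different update direction. These statements are asymptotic. In particular, the constant in Theorem 2 is enormous, and the role of that theorem is to show that Theorem 1 is sharp.

**Future Work.** We do not treat momentum, weight decay, truncated SVD or nonlinear networks. We also leave open the optimal rate for $m<p$, which includes the scalar-output toy model of Saheb Pasand and Dohmatob. The dimension in Theorem 1(B) comes from a compactness argument and is not estimated. It would be interesting to know whether dimension $O(\log\kappa)$, or a Gaussian initialization, already forces $\log^2\kappa$ steps.

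## Appendix A: Proofs

The lemmas used below are stated and proved in Section A.3.

### A.1 Lower Bounds

**Proof of Proposition 1.** Use the family of Section 3.2 with $a=3/4$, and let $\theta=\kappa^{-1/2}$. Among the first $\lfloor\sqrt\kappa/8\rfloor$ steps, let $\eta_0,\dots,\eta_{n-1}$ be those of size at least $2\theta$. Set $y_n=\theta$ and $y_k=\eta_k-y_{k+1}$ for $k<n$. Since the steps are non-increasing, backward induction gives $y_k\in[\theta,\eta_k-\theta]$ for $k<n$.

Start from $g_0=y_0\le1/4$, so that $\|E_0\|\le1$. Then $g_k=(-1)^ky_k$ for $k\le n$, and the upper-right entry of $E_k$ stays at $3/4$. Each remaining step changes that entry by less than $2\theta$. It therefore exceeds $1/2$ for all $k\le\sqrt\kappa/8$. ∎

**Proof of Theorem 1.** Fix $\eta_0,\dots,\eta_{T-1}$. Rescaling $\Sigma$ does not change the iterates $E_k$, so we normalize it only in Step 6.

*Step 1: a change of variables.* Put $c_0=0$ and $\tau_0=1$. For $k\ge1$, let
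$$z_k=c_{k-1}-\eta_{k-1},\qquad c_k=|z_k|,\qquad \tau_k=\tau_{k-1}\operatorname{sign}(z_k),$$
where $\operatorname{sign}(0)=1$. Thus $c_k\Sigma$ is the solution of (2) that starts at zero. For any solution of (2), set $D_k=\tau_k(H_k-c_k\Sigma)$. Since $H_{k-1}-\eta_{k-1}\Sigma=z_k\Sigma+\tau_{k-1}D_{k-1}$, we have
$$H_k=c_k\Sigma+\tau_kD_k=|c_k\Sigma+\tau_kD_{k-1}|. \tag{4}$$
Call time $k$ *idle* if $c_k\Sigma+\tau_kD_{k-1}\succeq0$. In that case $D_k=D_{k-1}$.

*Step 2: a neglected scale.* For $t\in[0,1)$ and $R>0$, define
$$w(t)=8\sqrt t+9\log\frac1{1-t},\qquad V(R)=\sum_{1\le k\le T:\ c_k<R}w(c_k/R).$$
We have $\int_0^1w(t)\,dt/t=16+3\pi^2/2<31$, so $\int_0^\infty V(R)\,dR/R\le31T$. The interval $[5\delta\kappa^{-1/4},\,5\kappa^{-1/8}]$ has logarithmic length at least $\frac18\log(\kappa/\delta)$. Hence it contains an $R$ with
$$V:=V(R)\le\frac{248\,T}{\log(\kappa/\delta)}\le\frac18\log\kappa. \tag{5}$$
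Fix this $R$.

*Step 3: pruning the schedule.* Keep time $0$, and scan $k=1,\dots,T$ in order. If $j$ is the last time kept so far, keep $k$ when
$$c_k<R\qquad\text{and}\qquad c_j-\tau_j\tau_kc_k\ge0 .$$
Let $0=k_0<\dots<k_n$ be the kept times, and put
$$b_i=c_{k_i}<R,\qquad h_i=b_{i-1}-\tau_{k_{i-1}}\tau_{k_i}b_i\ge0 .$$
Define $t_i$ by
$$h_i+b_i=b_{i-1}+2t_iR. \tag{6}$$
Then $t_i\in\{0,b_i/R\}$, and so $\sum_iw(t_i)\le V$.

**Claim.** *If $H_{k_i}\preceq(b_i+R)\Sigma$, then every time after $k_i$ and before the next kept time is idle (up to time $T$ if $i=n$). If $i<n$, then $H_{k_{i+1}}=|H_{k_i}-h_{i+1}\Sigma|$.*

To prove this, let $j=k_i$. From $0\preceq H_j\preceq(c_j+R)\Sigma$ and $c_j<R$, we get $\pm D_j\preceq R\Sigma$. Let $k$ be a dropped time, and assume inductively that $D_{k-1}=D_j$. If $c_k\ge R$, then $k$ is idle. Otherwise $\tau_k=\tau_j$ and $c_k>c_j$, so $c_k\Sigma+\tau_kD_j\succeq H_j\succeq0$ and $k$ is again idle. At $k=k_{i+1}$, equation (4) gives
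$$H_k=|c_k\Sigma+\tau_k\tau_j(H_j-c_j\Sigma)|=|H_j-h_{i+1}\Sigma| ,$$
which proves the Claim.

*Step 4: building the problem backwards.* For $i=n,\dots,0$, we construct a diagonal matrix $\Sigma_i\succeq I$ with last entry $1$, a symmetric matrix $K_i$, and a *slack* $s_i\in(0,1]$, such that
$$0\preceq K_i\preceq\big(b_i+(1-s_i)R\big)\Sigma_i. \tag{7}$$
Let $a=5\delta/4$, and begin with
$$\Sigma_n=\begin{pmatrix}\sqrt\kappa&0\\0&1\end{pmatrix},\qquad K_n=\frac R4\Sigma_n+\begin{pmatrix}0&a\\a&0\end{pmatrix},\qquad s_n=\frac12 .$$
Then (7) holds because $a\kappa^{-1/4}\le R/4$. To pass from $i$ to $i-1$, write $t=t_i$ and $s=s_i$, and make one of two moves.

- **Shift, if $2\sqrt t\le s$.** Set $\Sigma_{i-1}=\Sigma_i$, $K_{i-1}=K_i+h_i\Sigma_i$ and $s_{i-1}=s-2t$. Then $s_{i-1}\ge s(1-\sqrt t)>0$, and (7) follows from (6).

- **Nest, if $2\sqrt t>s$.** Now $t>0$, so $b_i=tR$ and $h_i=b_{i-1}+tR$. Put $\theta=t(1-t)$ and $\Lambda=4/\theta^2\ge64$. Define $(\Sigma_{i-1},K_{i-1})$ by applying (3) to $(\Sigma_i,K_i)$ with $h=h_i$. Since $0\preceq K_i\preceq2R\Sigma_i$,
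$$\big\|\Sigma_{i-1}^{-1/2}K_{i-1}\Sigma_{i-1}^{-1/2}-h_iI\big\|\le\frac{2R}{\sqrt\Lambda}=\theta R .$$
Also $h_i\ge\theta R$ and $t+\theta=1-(1-t)^2$. So (7) holds with $s_{i-1}=(1-t)^2$.

The matrix $|K_{i-1}-h_i\Sigma_{i-1}|$ equals $K_i$ after a shift, and $K_i\oplus K_i$ after nesting.

*Step 5: the cost of the construction.* Let $\Phi_i=\frac12\log\|\Sigma_i\|+4\log(1/s_i)$. In a shift we have $\sqrt t\le1/2$, so
$$\Phi_{i-1}-\Phi_i\le-4\log(1-\sqrt t)\le8\sqrt t\le w(t).$$
In a nesting move we have $s^4<16t^2$. Using $\log x\le\sqrt x$,
$$\Phi_{i-1}-\Phi_i=\log\frac{2s^4}{t}+9\log\frac1{1-t}\le\sqrt{32t}+9\log\frac1{1-t}\le w(t).$$
By (5) and $\kappa\ge2^{32}$,
$$\Phi_0\le\tfrac14\log\kappa+4\log2+V\le\tfrac12\log\kappa .$$
Hence $\|\Sigma_0\|\le\kappa$. If there are $r$ nesting moves, then $64^r\sqrt\kappa\le\kappa$. The dimension is therefore $p=2^{r+1}\le2\kappa^{1/12}$.

Both moves satisfy $\|K_{i-1}\Sigma_{i-1}^{-1}\|\le h_i+\|K_i\Sigma_i^{-1}\|$. Summing (6), with $b_0=0$, gives $\sum_ih_i\le2R\sum_it_i\le RV/4$. With $x=\kappa^{1/8}\ge16$, we obtain
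$$\|K_0\Sigma_0^{-1}\|\le a+\frac{R(1+V)}4\le\frac58+\frac54\cdot\frac{1+\log x}{x}<1 .$$

*Step 6: running forwards.* Run (2) with covariance $\Sigma_0$, starting from $H_0=K_0$. The recursion acts separately on the blocks of a block-diagonal matrix. By induction, using (7) and the Claim on the last block, $H_{k_i}$ is block diagonal with last block $K_i$, and the matching block of $\Sigma_0$ is $\Sigma_i$. On the final $2\times2$ block, all times after $k_n$ are idle. So the last column of $H_T$ has a single nonzero off-diagonal entry, equal to $\pm a$.

Now take $\Sigma=\Sigma_0/\|\Sigma_0\|$ and $E_0=K_0\Sigma_0^{-1}$, which divides every $H_k$ by $\|\Sigma_0\|$. By Step 5 this is a $\kappa$-problem. Let $e$ be the last basis vector, and put
$$\beta(X)=\|(I-ee^\top)Xe\|/\Sigma_{pp}.$$
By Lemma 1(b), for every $k\le T$,
$$\|E_ke\|=\|H_ke\|/\Sigma_{pp}\ge\beta(H_k)\ge\beta(H_T)=a>\delta .$$
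By (7), the initial training error satisfies
$$\|H_0\Sigma^{-1/2}\|\le\|\Sigma^{-1/2}H_0\Sigma^{-1/2}\|<R\le5\kappa^{-1/8}.$$

The bounds on $\|E_0\|$, on $\beta(H_T)$ and on the training error are strict. By Lemma 1(c), a small perturbation of $H_0$, with $E_0=H_0\Sigma^{-1}$, preserves them and makes $H_0,\dots,H_T$ invertible. The two conventions of Remark 1 then agree. This proves (A).

*Step 7: one problem for all schedules.* The map $\eta\mapsto z$ is a homeomorphism of $\mathbb R^T$. Say that a problem from part (A) *defeats* $z$ if, under that schedule, $H_0,\dots,H_T$ are invertible and $\beta(H_T)>\delta$. Each problem defeats an open set, and every $z$ is defeated by some problem. So finitely many problems suffice for the cube $[-\kappa^2,\kappa^2]^T$.

These problems also suffice outside the cube. By (4) and Lemma 1(a),
$$\|D_k\|_F\le\|D_{k-1}\|_F\le\dots\le\|H_0\|_F\le\sqrt p<\kappa .$$
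Thus any time with $|z_k|\ge\kappa^2$ is idle and has $H_k\succ0$. Clipping $z$ to the cube therefore changes neither the matrices $D_k$ nor the invertibility of the $H_k$. It also preserves $\beta(H_T)=\beta(D_T)$.

The direct sum of these finitely many problems is a $\kappa$-problem with the stated training error. Under either convention, every schedule is defeated by one of its blocks. This proves (B). ∎

### A.2 Upper Bounds

A *double step of size $\eta$* consists of two consecutive steps of (2) with step size $\eta$. For an integer interval $J=[i,j)$, let $P_J$ be the spectral projector of $\Sigma$ on $(2^{-j},2^{-i}]$. All constants in $O(\cdot)$ are absolute.

**Proposition 2.** *For each $\kappa\ge2$ there is a list of $O(\log\kappa)$ double steps with the following property. For any $\Sigma\succ0$ and any initial $H\succeq0$ with $\|H\|\le1$, the final state satisfies $\|HP\|\le1/2$, where $P$ is the spectral projector of $\Sigma$ on $[1/\kappa,1]$.*

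*Proof.* Let $\ell_0\ge2$ be an absolute constant, chosen below. Let $q\ge\ell_0$ be the least integer such that $L=2^q>\log_2\kappa$. A *level-$\ell$ interval* is a set $[r2^\ell,(r+1)2^\ell)\subseteq[0,L)$, with $r$ an integer. For $\ell_0\le\ell<q$, a *level-$\ell$ cut* is the midpoint of a level-$(\ell+1)$ interval. Put $n_\ell=\ell^{16}$. The list has three parts.

1. For each level-$\ell_0$ interval, with left endpoint $i$, apply Lemma 3 with $\lambda=2^{-i}$ and $\omega=2^{-2^{\ell_0}}$.
2. For each $\ell$ and each level-$\ell$ cut $j$, apply Lemma 3 with $\lambda=2^{-j}$ and $\omega=n_\ell^{-3}$.
3. Run stages $\ell=\ell_0,\dots,q-1$ in order. In stage $\ell$, for each level-$\ell$ cut $j$, take $n_\ell^2$ double steps of size $2^j$.

The number of double steps is at most
$$O(L)+L\sum_\ell2^{-\ell}\big(n_\ell^{36}+n_\ell^2\big)=O(\log\kappa).$$
By Lemma 2(a), $\|H\|\le1$ throughout.

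Let $\nu_\ell$ be the maximum of $\|P_JH^2P_J\|$ over level-$\ell$ intervals $J$, taken at the start of stage $\ell$ (or at the end of the list, if $\ell=q$). Part 1 gives $\nu_{\ell_0}\le1/8$.

Fix a level-$(\ell+1)$ interval $J$ with midpoint $j$. The other cuts of stage $\ell$ have the form $j\pm r2^{\ell+1}$, with $r\ge1$. By Lemma 2(c), their double steps change $P_JH^2P_J$ by a total of at most
$$8n_\ell^2\sum_{r\ge1}2^{-(2r-1)2^\ell}=O(\ell^{-2}).$$
Part 2 ensures that Lemma 4 applies to the run at $j$. Up to an error $O(n_\ell^{-1/8})=O(\ell^{-2})$, that run replaces $P_JH^2P_J$ by a direct sum of two of its compressions, one inside each half of $J$. Hence
$$\nu_{\ell+1}\le\nu_\ell+C_1\ell^{-2},$$
with $C_1$ independent of $\ell_0$. Choose $\ell_0$ so that $C_1\sum_{\ell\ge\ell_0}\ell^{-2}\le1/8$. Then $\|HP\|^2\le\nu_q\le1/4$. ∎

**Proof of Theorem 2.** On a $\kappa$-problem, $P=I$ and $\|H_0\|\le1$. The recursion (2) is positively homogeneous in $(H,\eta)$. Repeat the list of Proposition 2, halving all step sizes after each round. After $r$ rounds $\|H\|\le2^{-r}$, and by Lemma 2(a) this persists at all later even times. Since $\|E\|\le\kappa\|H\|$, it suffices to take $r=\lceil\log_2(\kappa/\delta)\rceil$. ∎

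**Proof of Corollary 1.** For the lower bound, apply Theorem 1 with $\delta=1/2$ and $\log\kappa=\sqrt{2000T}$. The training error at time $T$ exceeds $\frac12\kappa^{-1/2}\ge e^{-24\sqrt T}$.

For the upper bound, $H_0^2\preceq\Sigma^2$ gives $Y(H_0)\preceq\Sigma/2$, with $Y$ as in (8) below. By Lemma 2(b) and (9), after any number of double steps,
$$\|HP_{[j,j+1)}\|\le2^{-j}\qquad\text{for all }j\ge0 .$$
Let $\gamma=2^{-r}$. The eigenvalues of $\Sigma$ that are at most $\gamma$ then contribute at most $2\gamma$ to $\|H\|$. So the list of Proposition 2 for $\kappa=1/\gamma$, scaled by $\mu$, turns a bound $\|H\|\le\mu$ into $\|H\|\le\mu/2+2\gamma$.

After $r$ rounds, which take $O(r^2)$ steps, we have $\|H\|\le5\gamma$. Hence
$$\|H\Sigma^{-1/2}\|\le5\sqrt\gamma+\sum_{j\ge r}2^{-j}2^{(j+1)/2}=O(2^{-r/2}).$$
Take $r$ of order $\sqrt T$, and pad the schedule with zero steps. ∎

### A.3 Supporting Lemmas

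**Lemma 1.** *(a) For symmetric $X$ and $X'$, we have $\||X|-|X'|\|_F\le\|X-X'\|_F$.*

*(b) If $e$ is a unit eigenvector of $\Sigma$, then $\|(I-ee^\top)H_ke\|$ is non-increasing along (2).*

*(c) Fix $\Sigma$ and the step sizes. For almost every $H_0\succ0$, and for almost every $E_0\in\mathbb R^{m\times p}$, all $H_k$ are invertible.*

*Proof.* (a) Let $(x_i,u_i)$ and $(x'_j,u'_j)$ be the eigenpairs of $X$ and $X'$. The squares of the two sides are $\sum_{i,j}(|x_i|-|x'_j|)^2(u_i^\top u'_j)^2$ and $\sum_{i,j}(x_i-x'_j)^2(u_i^\top u'_j)^2$.

(b) Subtracting $\eta\Sigma$ does not change the quantity. Moreover, $\|(I-ee^\top)Xe\|^2=e^\top X^2e-(e^\top Xe)^2$, and $e^\top|X|e\ge|e^\top Xe|$.

(c) Let $U$ be Haar orthogonal, and let $x$ be an independent standard Gaussian vector. By Weyl's integration formula, the law of $U\operatorname{diag}(x)U^\top$ has the same null sets as Lebesgue measure on symmetric matrices. Its absolute value $U\operatorname{diag}(|x|)U^\top$ has a density. So preimages of null sets under $X\mapsto|X|$ are null, and the same holds for each step of (2). Apply this to the null set of singular matrices. The statement about $E_0$ follows because $|G_0|$ has a density when $G_0$ is Gaussian and $m\ge p$. ∎

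The remaining lemmas use the solution of the Lyapunov equation $\Sigma Y+Y\Sigma=H^2$, namely
$$Y(H)=\int_0^\infty e^{-s\Sigma}H^2e^{-s\Sigma}\,ds\succeq0. \tag{8}$$
For every spectral projector $P$ of $\Sigma$, this equation gives
$$\|HP\|^2\le2\,\|\Sigma P\|\,\|PY(H)P\|. \tag{9}$$

**Lemma 2 (double steps).** *Suppose a double step of size $\eta>0$ takes $H$ to $H'$. Put $A=\eta\Sigma$ and $N=(H-A)_+$.*

*(a) $H'=|H-2N|$ and $\|H'\|\le\|H\|$.*

*(b) $H'^2=H^2-2(AN+NA)$ and $Y(H')=Y(H)-2\eta N$.*

*(c) Let $\|H\|\le1$. Let $P$ be a spectral projector of $\Sigma$ on whose range either $A\preceq\omega I$ or $A\succeq\omega^{-1}I$. Then $\|P(H'^2-H^2)P\|\le4\omega$. In the second case, also $\|NP\|\le\omega$.*

*Proof.* (a) The formula follows from $|H-A|-A=2N-H$. Let $\Pi$ be the projector onto the range of $N$, and let $O=2\Pi-I$. Then $N=\Pi(H-A)\Pi\preceq\Pi H\Pi$, and
$$H+OHO=2\Pi H\Pi+2(I-\Pi)H(I-\Pi)\succeq2N .$$
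So $-OHO\preceq H-2N\preceq H$. Since $O$ is orthogonal, the norm bound follows.

(b) Expand $(H-2N)^2$ using $HN=AN+N^2$. The second identity follows from uniqueness in the Lyapunov equation.

(c) Both $H$ and $N$ lie between $0$ and $I$, so $\|H-N\|\le1$. Therefore $AN=(H-N)N$ has norm at most $1$. In the first case, $\|PANP\|\le\|PA\|\le\omega$. In the second case, $\|PN\|=\|PA^{-1}AN\|\le\omega$, and so $\|PANP\|=\|P(H-N)NP\|\le\omega$. Now apply (b). ∎

**Lemma 3 (clearing a band).** *Let $\|H\|\le1$, $\lambda>0$ and $0<\omega\le1/2$. Let $P_0$ be the spectral projector of $\Sigma$ on $[\omega\lambda,\lambda/\omega]$. After $\lceil\omega^{-12}\rceil$ double steps of size $\omega^6/\lambda$, we have $\|HP_0\|\le\omega$. This bound persists under any further double steps.*

*Proof.* Index the $n=\lceil\omega^{-12}\rceil$ double steps by $k=0,\dots,n-1$. Since $Y(H_0)\preceq\frac12\Sigma^{-1}$, Lemma 2(b) gives $\sum_kN_k\preceq\frac14A^{-1}$. Also $H_k^2\preceq H_k\preceq A+N_k$, and $\omega^7I\preceq A\preceq\omega^5I$ on the range of $P_0$. Hence
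$$\frac1n\sum_kP_0H_k^2P_0\preceq\frac54\omega^5P_0 .$$
Any later state $H$ satisfies $Y(H)\preceq\frac1n\sum_kY(H_k)$. By (8), $\|P_0Y(H)P_0\|\le\frac54\omega^5/(2\omega\lambda)$. By (9), $\|HP_0\|^2\le\frac54\omega^3\le\omega^2$. ∎

**Lemma 4 (decoupling across a cleared band).** *Let $n\ge2$ be an integer, $\omega=n^{-3}$ and $\lambda>0$. Let $P'$, $P_0$ and $P$ be the spectral projectors of $\Sigma$ below, on and above $[\omega\lambda,\lambda/\omega]$. Let $H_0,\dots,H_{n^2}$ be the states along $n^2$ double steps of size $1/\lambda$. If $\|H_0\|\le1$ and $\|H_kP_0\|\le\omega$ for all $k$, then, in operator norm,*
$$H_{n^2}^2=PH_0^2P+P'H_0^2P'+O(n^{-1/8}).$$

*Proof.* By Lemma 2(c), the blocks $PH_k^2P$ and $P'H_k^2P'$ stay within $4/n$ of their initial values. Every block of $H_k^2$ that involves $P_0$ has norm at most $\omega$. Finally, $\|P'H_k^2P\|\le2\|(I-P)H_kP\|$. So it suffices to prove
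$$\|(I-P)H_{n^2}P\|=O(n^{-1/8}). \tag{10}$$
We may assume $P\neq0$.

*A monotone quantity.* Put
$$X_k=H_k-2N_k,\qquad Z_k=(X_k)_-,\qquad S_k=PH_kP,\qquad M=(PH_0^2P)^{1/2}.$$
Then $H_{k+1}=X_k+2Z_k$. We have $S_k^2\preceq PH_k^2P\preceq(M+2n^{-1/2}P)^2$. Since the square root is operator monotone, $S_k\preceq M+2n^{-1/2}P$. Define
$$\Delta_k=M-S_k-2\sum_{i<k}PN_iP+4n^{-1/2}P .$$
Using $\|N_iP\|\le\omega$, we obtain
$$0\preceq\Delta_k\preceq5P,\qquad \Delta_k=M-S_k+O(n^{-1/2}),\qquad \Delta_k-\Delta_{k+1}=2PZ_kP\succeq0 .$$

*A nearly stationary time.* Split the run into $n$ windows of length $n$. In one of them, say $[k',k'']$, the norm $\|\Delta_k\|$ drops by at most $5/n$. Let $d=\|\Delta_{k''}\|$, and let $u$ be a unit vector in the range of $P$ with $\Delta_{k''}u=du$.

For $k$ in this window, $0\preceq\Delta_k-\Delta_{k''}\preceq5I$ and $u^\top(\Delta_k-\Delta_{k''})u\le5/n$. Hence $\|\Delta_ku-du\|\le5n^{-1/2}$. With $y=Mu-du$, this gives
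$$S_ku=y+O(n^{-1/2}). \tag{11}$$
For every $k\in[k',k'')$, we have $u^\top Z_ku=O(1/n)$. Also $\sum_ky^\top Z_ky\le\frac12y^\top\Delta_0y=O(1)$. So we can fix $k\in[k',k'')$ for which $y^\top Z_ky=O(1/n)$ as well.

*The coupling at that time.* Let $v=P'H_ku$. By (11), $\|N_ku\|\le\omega$ and $\|P_0H_ku\|\le\omega$,
$$v=X_ku-y+O(n^{-1/2}).$$
The matrices $X_k$ and $Z_k$ commute and have norm at most one. Therefore
$$\|Z_k^{1/2}v\|\le\|Z_k^{1/2}u\|+\|Z_k^{1/2}y\|+O(n^{-1/2})=O(n^{-1/2}).$$
From $N_k\succeq H_k-A$ we get $H_k\preceq2A-X_k\preceq2A+Z_k$. Since $A\preceq\omega I$ on the range of $P'$, it follows that $v^\top H_kv=O(1/n)$. By Cauchy–Schwarz,
$$\|v\|^2=v^\top H_ku\le(v^\top H_kv)^{1/2}=O(n^{-1/2}).$$

*Conclusion.* The last bound gives
$$\|Mu\|^2=\|H_ku\|^2+O(1/n)=\|S_ku\|^2+O(n^{-1/2}).$$
On the other hand, (11) and $u^\top S_ku\ge0$ give
$$\|Mu\|^2\ge\|S_ku\|^2+d^2-O(n^{-1/2}).$$
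So $d=O(n^{-1/4})$. By monotonicity $\|\Delta_{n^2}\|\le d$, and hence $\|M-S_{n^2}\|=O(n^{-1/4})$. Finally,
$$\|(I-P)H_{n^2}P\|^2=\|PH_{n^2}^2P-S_{n^2}^2\|\le\frac4n+2\|M-S_{n^2}\|=O(n^{-1/4}),$$
which is (10). ∎
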